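# Machine Unlearning via Small Patches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact unlearning methods based on total variation (TV) stability either keep the model or replace all of it. We ask how much of the model has to change. Consider convex risk minimization with $n$ points and $d$ parameters, where an edit to the dataset may rewrite a $\rho$ fraction of the parameters in expectation. For $1$-Lipschitz, $\beta$-smooth losses with $\beta\ge1$, and $\rho$ below an absolute constant, we show that the optimal excess empirical risk is
$$\Theta\Big(\min\Big\{\frac1{\sqrt{\rho n}},\ \frac{\sqrt d}{\rho n},\ \frac{\beta^{1/3}}{(\rho n)^{2/3}}\Big\}\Big).$$
The third term is out of reach of $\rho$-TV-stable algorithms. Up to logarithms, the same trade-off holds for the rank of the update to a square weight matrix. This rests on a new coupling of Gaussian matrices that moves their eigenvalues. In high dimension, it also holds up to logarithms for the number of bits sent to a deployed copy of the model, whatever the encoding. The lower bounds extend to approximate unlearning.

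## 1 Introduction

People who withdraw their data from a service may expect its models to behave as though the data had never been collected. Exact unlearning makes this precise: after each request, the system must have the distribution that training on the current dataset would give it. Theory has concentrated on the computation and storage this takes. A trained model, however, is often copied to many machines, and every change must be delivered to all of them.

Ullah, Mai, Rao, Rossi and Arora [UMR+21] view exact unlearning as optimal transport between the output distributions on neighbouring datasets. They charge one unit whenever the model changes at all, which leads them to TV stability. For convex empirical risk minimization (ERM), they show that changing the model with probability $\rho$ is compatible with excess risk $\min\{1/\sqrt{\rho n},\sqrt d/(\rho n)\}$. When $d\ge n$ and the target is the statistical accuracy $1/\sqrt n$, this means shipping a whole new model after a constant fraction of requests. It is natural to ask whether a small patch could do instead.

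**Problem statement (informal).** We observe a stream of insertions and deletions to the dataset of a convex ERM problem, and must maintain an accurate model under exact unlearning. How small can the change to the model be, measured by (1) the number of parameters rewritten, (2) its rank, or (3) the number of bits needed to describe it?

### 1.1 Our contributions

**Sparse patches.** We determine the trade-off between accuracy and the number of rewritten parameters up to constants, for every dimension and every smoothness $\beta\in[1,\infty]$. The table gives the expected fraction rewritten per edit at accuracy $O(1/\sqrt n)$, for $d\ge n$.

| Requirement | Smooth ($\beta=1$) | Non-smooth |
|---|---|---|
| Accuracy only | $O(n^{-1/2})$ | $O(n^{-1/2})$ |
| Exact unlearning by replacing the model | $\Theta(1)$ | $\Theta(1)$ |
| Exact unlearning by patching the model | $\Theta(n^{-1/4})$ | $\Theta(1)$ |

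**Low-rank patches.** Suppose two square matrices have independent Gaussian entries of variance $\tau^2$, and their means differ by $\Delta$. We couple them so that their difference has expected rank $\tilde O(\|\Delta\|_F/\tau)$, whatever the rank of $\Delta$. This gives exact unlearning by low-rank updates with a nearly optimal trade-off.

**Arbitrary formats.** Sparsity and rank depend on the parametrization, so one might hope to do better with another representation. We show that in high dimension no encoding helps by more than a logarithm, even if the deployed copy has unlimited memory and shares randomness with the server.

### 1.2 Related work

The closest works are [UMR+21] and its sequel [UA23]. For smooth losses, the latter obtains excess population risk $\tilde O(1/\sqrt n+\sqrt d/(\rho n))$ while spending a $\rho$ fraction of the retraining cost. It also obtains an exponent $2/3$ for generalized linear models, by dimension reduction. Our exponent concerns a different resource and holds for all smooth convex losses. Sharding [BCC+21] rewrites a small fraction of an ensemble, but that fraction is a full model. Practical methods unlearn by editing selected weights [FLZ+24], without exactness guarantees, and low-rank updates [HSW+22] are a common format for model changes.

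Lower bounds for unlearning are known for gradient computations [VLNS25], memory [CGR+25, RSS26] and statistical error [RKL26]. We know of no earlier bounds on patch size for convex ERM.

We use several earlier ideas.

- Transport under Hamming cost underlies the average sensitivity of graph algorithms [VY21], and rounding with shared randomness is standard in that literature [KY23].
- Randomly shifted grids were brought to unlearning by [GGVZ19]. There and in [UMR+21], the grid is coarse enough that usually no coordinate changes.
- Our sample coupling is adapted from [UMR+21], and the stability of SGD is from [HRS16].
- Our lower bounds use a correlation statistic as in tracing attacks [DSS+15], and repeat data points as in [UMR+21].
- The principle that few bits cannot describe many independent near-null vectors of a random matrix comes from memory lower bounds for optimization [MSSV22].

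## 2 Problem setup and preliminaries

### 2.1 Convex risk minimization

Let $\mathcal W\subset\mathbb R^d$ be a closed convex subset of the centred Euclidean ball of radius $D$. Each loss $f(\cdot,z)$ is convex, $G$-Lipschitz and $L$-smooth on $\mathbb R^d$. Put $\beta=LD/G$. We take $\beta\in[1,\infty]$, where $\beta=\infty$ means that no smoothness is assumed and gradients are fixed subgradients.

A dataset $S$ is a set of between $n/2$ and $2n$ records. Distinct records may have the same loss. With $\hat F_S=\frac1{|S|}\sum_{z\in S}f(\cdot,z)$, the *excess risk* of an algorithm $\mathcal A$ is
$$\sup_S\Big(\mathbb E\,\hat F_S(\mathcal A(S))-\min_{\mathcal W}\hat F_S\Big).$$
In both our upper and lower bounds, the output may lie outside $\mathcal W$. Remark 2 explains why. The symbols $\lesssim,\gtrsim$ hide absolute constants.

### 2.2 Edit streams and exact unlearning

An edit inserts or deletes one record, and the stream of edits is fixed in advance. A *procedure* consists of a learning algorithm, which outputs a model $\mathcal A(S)$ and metadata, and an unlearning algorithm. The latter processes edits online and may read the dataset.

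The procedure is *exact* if, after each edit, the model and metadata have the joint law that the learning algorithm gives them on the current dataset. An algorithm is *$\rho$-TV-stable* if $\mathrm{TV}(\mathcal A(S),\mathcal A(S'))\le\rho$ whenever $S$ and $S'$ differ by one edit.

Our lower bounds need much less than exactness.

**Definition 1.** A procedure is *$\delta$-faithful* if, at every time in every stream, the law of its model is within TV distance $\delta$ of that of $\mathcal A(S)$, where $S$ is the current dataset.

This places no condition on the metadata. It is implied by $(\epsilon,\delta')$-indistinguishability from $\mathcal A(S)$, with $\delta=e^\epsilon-1+\delta'$.

### 2.3 The size of a patch

Suppose an edit changes the model from $w$ to $w'$. We consider three costs.

1. **Sparsity:** the number $\|w-w'\|_0$ of coordinates that differ.
2. **Rank:** $\operatorname{rank}(w-w')$, when $d=p^2$ and models are $p\times p$ matrices with the Frobenius norm.
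3. **Bits:** the length of a message to a *replica*. The replica has $M\le\infty$ bits of memory, shares a random seed with the server, and cannot read the dataset. After each edit it receives a nonempty word from a prefix-free code and updates its memory. The model is a function of that memory and the seed. The initial memory contents are free, and the update and decoding maps are arbitrary.

A bound on the cost *per edit* means a bound on the expected cost of every edit of every stream.

## 3 Main results

Define
$$\alpha^*(\rho,d)=GD\min\Big\{\frac1{\sqrt{\rho n}},\ \frac{\sqrt d}{\rho n},\ \frac{\beta^{1/3}}{(\rho n)^{2/3}}\Big\}.$$

**Theorem 1 (Upper bound).** *Let $1/n\le\rho\le1$. For each guarantee below, there is an exact procedure that satisfies it and has excess risk $\lesssim\alpha^*(\rho,d)$.*

1. *It rewrites at most $\rho d$ parameters per edit.*
2. *For $d=p^2$, its update has rank $O(\rho p\log^{3/2}(2p))$ per edit.*
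3. *It sends $O(1+\rho d\log(2+\rho n))$ bits per edit to a replica with $O(d\log(2+\rho n))$ bits of memory.*

In the next two theorems, $c>0$ is an absolute constant, $1/n\le\rho\le c$, and $\mathcal W$ is the ball.

**Theorem 2 (Lower bound for sparsity and rank).** *For every $d$ and $\beta$, each of the following holds for some loss.*

1. *Every $c$-faithful procedure that rewrites at most $\rho d$ parameters per deletion has excess risk $\gtrsim\alpha^*(\rho,d)$.*
2. *For $d=p^2$, the same bound holds if the update has rank at most $\rho p$ per deletion.*
3. *Every $\rho$-TV-stable algorithm has excess risk $\gtrsim GD\min\{1/\sqrt{\rho n},\sqrt d/(\rho n)\}$.*

**Theorem 3 (Lower bound for any format).** *Let $k=\max\{1,\min\{\rho n,M/d\}\}$ and $d\ge k/c$. For every $\beta$ there is a loss for which every $c$-faithful procedure that sends at most $\rho d$ bits per edit has excess risk $\gtrsim\alpha^*(\rho,d/k)$.*

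**Comparison with TV stability:** Part 3 of Theorem 2 matches the upper bound of [UMR+21]. It is a plain tracing argument, included to show that no improvement in TV stability can give the third term of $\alpha^*$. That term is the smallest when $\beta\le\sqrt{\rho n}$ and $d\ge(\beta\rho n)^{2/3}$. Elsewhere, and in particular for non-smooth losses, occasionally replacing the whole model is optimal.

**The price of forgetting:** Retraining once every $\lceil1/\rho\rceil$ edits, at a random phase, keeps the excess risk at $O(GD/(\rho n))$. This is because one edit changes differences of $\hat F_S$ on $\mathcal W$ by $O(GD/n)$. Faithfulness therefore costs a factor of order $\min\{d,\rho n,(\beta\rho n)^{2/3}\}^{1/2}$ over this baseline.

**Role of the replica's memory:** If $d\ge(\rho n)^2/c$, Theorem 3 gives $\alpha^*(\rho,d)$ even for $M=\infty$. If the memory is as small as in Theorem 1, it loses at most a factor of order $\sqrt{\log(2+\rho n)}$, for all $d$ above a multiple of $\log(2+\rho n)$.

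**Runtime:** In the new regime, our algorithm at accuracy $\alpha$ uses $T=O((GD/\alpha)^2)$ gradients and reruns them with probability $O(T/n)$. These are the costs of *sub-sample-GD* in [UMR+21] at the same accuracy.

## 4 Main ideas

We take $G=D=1$ from now on, by rescaling, and write $m=\rho n$. This section is an informal overview.

### 4.1 Transport with a finer cost

At accuracy $\alpha$, one edit moves the output of SGD by about $1/(\alpha n)$ in expectation. A smooth loss tolerates centred noise of norm $r=\sqrt{\alpha/\beta}$, which is $r/\sqrt d$ per coordinate. Hiding the whole movement in this noise fails with probability about $\sqrt d/(\alpha nr)$. Hiding it one coordinate at a time changes only a fraction $1/(\alpha nr)$ of the coordinates. Setting this fraction to $\rho$ gives $\alpha^3=\beta/m^2$.

### 4.2 Coupling through the spectrum

For rank, coupling the singular directions of the movement one at a time loses a factor $\sqrt p$. The difficult case is a multiple of the identity. We use the fact that adding $tI$ to a rotation-invariant symmetric matrix affects its law only through the eigenvalues. If $t$ is comparable to their spacing, the new eigenvalues nearly interlace the old ones. A low-rank perturbation can then produce the same spectrum. It also turns the eigenvectors, but they remain uniformly distributed.

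### 4.3 Why forgetting forces large patches

Take $K$ groups of about $1/\rho$ records, each pulling the model in its own random direction. An accurate model has correlation about $1/\sqrt K$ with a typical group. Deleting the group must remove this correlation, so the model moves by about $1/\sqrt K$.

We add a penalty that keeps the model much closer than this to the kernel of a random matrix. The movement then lies almost inside the kernel, which contains no nearly sparse or nearly low-rank directions. For general encodings, we show that all the near-kernel models reachable by a short message lie close to one low-dimensional subspace. That subspace is almost orthogonal to the direction of a newly inserted group.

## 5 Algorithms

The proofs for this section are in Appendix A.

### 5.1 Learning algorithms

> **Algorithm 1: perturbed-SGD$(T,\tau)$**
>
> 1. Fill $T$ *slots* with independent uniform samples $z_1,\dots,z_T$ from $S$.
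> 2. From a fixed $x_1\in\mathcal W$, iterate $x_{t+1}=\Pi_{\mathcal W}(x_t-T^{-1/2}\nabla f(x_t,z_t))$, where $\Pi$ denotes Euclidean projection. Let $\bar x$ be the average of $x_1,\dots,x_T$.
> 3. *Grid version:* draw $u$ uniformly from $[0,1)^d$, let $b=\lfloor\bar x/\tau+u\rfloor\in\mathbb Z^d$, and set $w=\tau(b-u+\frac12\mathbf 1)$. *Gaussian version:* draw $w\sim\mathcal N(\bar x,\tau^2I)$.
> 4. Output $w$. Save the slots, $\bar x$ and, in the grid version, $u$.

**Proposition 1.** *Both versions have excess risk at most $2.5/\sqrt T+\beta d\tau^2/2$. The grid version also has excess risk at most $2.5/\sqrt T+\tau\sqrt d/2$.*

In low dimension we use noisy gradient descent, as [UMR+21] do.

**Proposition 2.** *There is a $\rho$-TV-stable algorithm with output in $\mathcal W$ and excess risk $\lesssim\sqrt d/m$, even for $\beta=\infty$.*

### 5.2 Unlearning algorithms

The Gaussian version needs the following coupling.

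**Lemma 1 (Low-rank coupling).** *Let $X,X'\in\mathbb R^{p\times p}$. There is a randomized map that takes $Y\sim\mathcal N(X,\tau^2I)$ to $Y'\sim\mathcal N(X',\tau^2I)$ with*
$$\mathbb E\operatorname{rank}(Y-Y')\lesssim\log^{3/2}(2p)\,\frac{\|X-X'\|_F}{\tau}.$$

For $\|X-X'\|_F\le\tau$, every coupling has $\mathbb P(Y\ne Y')\gtrsim\|X-X'\|_F/\tau$. In that range the lemma is optimal up to the logarithm. The map uses one singular value decomposition and at most $p$ eigendecompositions.

> **Algorithm 2: unlearning for perturbed-SGD**
>
> 1. To delete $z$, refill each slot holding $z$ with an independent uniform sample from $S\setminus\{z\}$. To insert $z$, overwrite each slot with $z$ independently with probability $1/(|S|+1)$.
> 2. If no slot changed, stop. Otherwise rerun SGD on the current slots to get $\bar x'$.
> 3. *Grid version:* compute $b'$ and $w'$ from $\bar x'$ and the saved $u$. *Gaussian version:* obtain $w'$ from $w$ by Lemma 1 with means $\bar x,\bar x'$.

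**Proposition 3.** *Algorithms 1 and 2 form an exact procedure, which reruns SGD with probability at most $2T/n$ per edit. If $\sqrt T\ge\beta$, the grid and Gaussian versions satisfy, respectively,*
$$\mathbb E\|b-b'\|_1\le\frac{4\sqrt{Td}}{n\tau},\qquad \mathbb E\operatorname{rank}(w-w')\lesssim\log^{3/2}(2p)\,\frac{\sqrt T}{n\tau}.$$

**Remark 1.** Suppose each loss is a $\beta$-smooth function of $\langle w,a_z\rangle$ with $\|a_z\|\le1$, as in logistic regression. Only the noise along $a_z$ matters, so $\beta d\tau^2/2$ in Proposition 1 improves to $\beta\tau^2/2$. For $\beta=1$, the choice $T=n$, $\tau=n^{-1/4}$ gives accuracy $O(1/\sqrt n)$ and rewrites only $4\sqrt d/n^{1/4}$ parameters per edit.

## 6 Proofs of main results

### 6.1 Proof of Theorem 1

If $m<2$, a fixed output in $\mathcal W$ suffices. Otherwise we distinguish which term of $\alpha^*$ is smallest.

In the grid version, the replica has $u$ as its seed and stores $b$. All our choices have $\tau\ge1/(m\sqrt d)$, so $\|b\|_1\le\sqrt d/\tau+d\le(m+1)d$. Coding $b_i$ with $O(\log(2+|b_i|))$ bits stores $b$ in $O(d\log(2+m))$ bits, by concavity.

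*The term $1/\sqrt m$.* Use the grid version with $T=\lfloor m/2\rfloor$ and $\tau=1/(m\sqrt d)$. The risk is $O(1/\sqrt m)$, and the model changes with probability at most $\rho$. Resending $b$ whenever it changes gives all three guarantees.

*The term $\sqrt d/m$.* Take $\bar x$ from Proposition 2 and round it on the same grid, keeping only $\bar x$ and $u$ as metadata. On an edit, update $\bar x$ by a maximal coupling of its old and new laws. This is exact and changes the model with probability at most $\rho$, so we conclude as before. We make no runtime claim in this case.

*The term $\alpha=(\beta/m^2)^{1/3}$.* Here $\beta\le\sqrt m$, so $\alpha\le1/\beta\le1$. Take
$$T=\lceil\alpha^{-2}\rceil,\qquad\tau=\frac6{\alpha m\sqrt d}.$$
Then $\beta\le\sqrt T\le\sqrt2/\alpha$ and $\beta d\tau^2/2=18\alpha$. Proposition 1 gives risk $O(\alpha)$. Proposition 3 gives $\mathbb E\|b-b'\|_1\le\rho d$ and expected rank $O(\rho p\log^{3/2}(2p))$. This proves parts 1 and 2.

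For part 3, let $N=\|b-b'\|_1$. At most $\binom{2d+N}{N}$ integer vectors have this norm. So $b'-b$ can be sent in $O(1+\chi(N))$ bits, where $\chi(x)=x\log(2+d/x)$ is concave and increasing, with $\chi(0)=0$. Let $q=\mathbb P(N>0)\le2T/n$. Jensen's inequality, conditionally on $N>0$, gives
$$\mathbb E\chi(N)\le q\,\chi(\rho d/q)=\rho d\log(2+q/\rho).$$
Finally, $q/\rho\le2T/m\le4m^{1/3}$. ∎

### 6.2 The hard instance

Let $\theta\le1/4$ be a small absolute constant, to be fixed last, and take $c\le\theta/1600$. Put $g=\lfloor\theta/\rho\rfloor$, so that
$$\frac\theta{2m}\le\frac gn\le\frac\theta m.$$
Let $K$ be an integer with $1\le K\le\min\{d,m\}$. Then $Kg\le\theta n$.

Let $\Phi$ be a possibly random matrix with $d$ columns, operator norm at most $1$, and rank at most $d/2$. Let $h$ be the Huber function, equal to $\beta x^2/2$ on $[0,1/\beta]$ and to $x-1/(2\beta)$ beyond. For $\beta=\infty$ put $h(x)=x$. Define
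$$\varphi(w)=\tfrac12h(\|\Phi w\|)+\tfrac12h\big((\|w\|-1)_+\big).$$
For a closed convex set $C$, the function $h(\operatorname{dist}(\cdot,C))$ is a Moreau envelope of the distance to $C$. Hence $\varphi$ is convex, $1$-Lipschitz and $\beta$-smooth.

Draw $\xi_1,\dots,\xi_K$ uniformly from $\{\pm1/\sqrt d\}^d$ and $J$ uniformly from $[K]$, independently of each other and of $\Phi$. The dataset $S$ contains $n$ records with loss $\varphi$ and, for each $j$, a *group* of $g$ records with loss $-\langle\xi_j,w\rangle$. Let $S^-$ be $S$ without group $J$.

Put $r=\theta^{1/4}/\sqrt K$. Call $w$ *flat* if $\|w\|\le2$ and $\|\Phi w\|\le r$. Let $\psi(w)$ be $\sqrt K\langle w,\xi_J\rangle$ clipped to $[-B,B]$.

**Lemma 2.** *There is an absolute constant $B\ge1$ such that the following holds for all small enough $\theta$. Suppose $\mathcal A$ has excess risk at most $\theta\sqrt K/(40m)$. Then:*

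*(a) $\mathbb E\psi(\mathcal A(S))\ge1/5$ and $\mathbb E\psi(\mathcal A(S^-))=0$.*

*(b) If also $K\le(\beta m)^{2/3}$, each of $\mathcal A(S)$ and $\mathcal A(S^-)$ is flat with probability at least $1-40\sqrt\theta$.*

The proof is in Appendix B. In each argument below we assume the risk bound of Lemma 2 and reach a contradiction. This shows that the excess risk is $\gtrsim\sqrt K/m$.

Conditionally on $(\Phi,\xi,J)$, our streams are fixed. Replacing $\mathcal A$ by the model of a $c$-faithful procedure therefore changes the probabilities in Lemma 2 by at most $\theta$, and the expectations by at most $2B\theta$.

### 6.3 Proof of Theorem 2

Write $\operatorname{cost}(v)$ for $\|v\|_0/d$ in part 1 and for $\operatorname{rank}(v)/p$ in part 2. Both are subadditive.

Let $\Gamma$ be a $\lfloor d/2\rfloor\times d$ standard Gaussian matrix. It satisfies $\|\Gamma\|\le3\sqrt d$ with probability at least $1-e^{-d/2}$ [Ver18]. We also use the restricted isometry property, for sparse vectors [BDDW08] and for low-rank matrices [CP11]. It gives an absolute $c'>0$ such that, for large $d$ and with probability at least $3/4$, we have $\|\Gamma v\|\ge\sqrt d\,\|v\|/3$ whenever $\operatorname{cost}(v)\le c'$.

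Rescaling, we can fix an admissible $\Phi$ and an absolute $c_1>0$ such that
$$\operatorname{cost}(v)\le c_1\quad\Longrightarrow\quad\|\Phi v\|\ge c_1\|v\|.\tag{1}$$
For the finitely many small $d$, take $\Phi=0$ and decrease $c_1$ until only $v=0$ qualifies.

Take $K=\lfloor\min\{d,m,(\beta m)^{2/3}\}\rfloor$. Train on $S$ to get $w$, and delete group $J$ to get $w'$. Subadditivity gives $\mathbb E\operatorname{cost}(w-w')\le g\rho\le\theta$.

Outside an event of probability at most $\theta/c_1+80\sqrt\theta+\theta$, both models are flat and $\operatorname{cost}(w-w')\le c_1$. In that case (1) gives $\|w-w'\|\le2r/c_1$, and so $|\psi(w)-\psi(w')|\le2\theta^{1/4}/c_1$. Therefore
$$\frac15-2B\theta\le\mathbb E[\psi(w)-\psi(w')]\le\frac{2\theta^{1/4}}{c_1}+2B\Big(\frac\theta{c_1}+80\sqrt\theta+\theta\Big).$$
This is false for small $\theta$, which proves parts 1 and 2.

For part 3, take $\Phi=0$ and $K=\lfloor\min\{d,m\}\rfloor$. Stability gives $\mathrm{TV}(\mathcal A(S),\mathcal A(S^-))\le g\rho\le\theta$. Lemma 2(a) then yields $1/5\le2B\theta$, again false. ∎

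**Remark 2.** Suppose outputs had to lie in an arbitrary convex $\mathcal W$. Take $\mathcal W$ to be the unit ball of $\ker\Phi$, which contains the comparator used in Appendix B. Every output is then flat, and the proof works with $K=\lfloor\min\{d,m\}\rfloor$. So some slack in the constraint is necessary to improve on TV stability in general. In the new regime our grid version leaves $\mathcal W$ by at most $3(\beta m)^{-1/3}$.

### 6.4 Proof of Theorem 3

Let $\Phi=\Gamma/(3\sqrt d)$, with $\Gamma$ as above, conditioned on $\|\Phi\|\le1$. The conditioning at most doubles probabilities. The matrix is now part of the data, carried by the records with loss $\varphi$. Take
$$K=\Big\lfloor\min\Big\{\frac{\theta d}{1600k},\ m,\ (\beta m)^{2/3}\Big\}\Big\rfloor\ge1,\qquad q=\Big\lceil\frac{3k}\theta\Big\rceil\le\frac{4k}\theta.$$

**The stream.** Start from $n$ records with zero loss. Replace them one at a time by the $n$ records with loss $\varphi$, and insert all groups except $J$. This takes at most $3n$ edits. Let $y$ be the replica's memory at this point. Then insert group $J$, and let $w$ be the final model.

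Let $\omega$ consist of the shared seed and the replica's initial memory. It is independent of $(\Phi,\xi,J)$.

**Few models are reachable.** The memory $y$ has at most $M$ bits. It is also determined by $\omega$ and the concatenated messages, whose expected length is at most $3md$. By Markov's inequality, there is a set $\mathcal Y$ depending only on $\omega$ such that
$$|\mathcal Y|\le2^{qd+1},\qquad\mathbb P(y\notin\mathcal Y)\le\theta.$$
The last $g$ messages have expected total length at most $\theta d$. So, except with probability $\theta$, the model $w$ lies in the set $\mathcal C(y)$ of models reachable from $y$ with at most $d$ further bits. This set depends only on $\omega$ and $y$, and $|\mathcal C(y)|\le2^{d+1}$.

**Reachable flat models lie near a small subspace.** Let $C_1=9\cdot2^{15}$. Call a sequence $v_1,\dots,v_q$ *spread* if each $v_i$ has distance more than $C_1r$ from the span of its predecessors.

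Fix a spread sequence, let $d'=\lfloor d/2\rfloor\ge d/3$, and consider the unconditioned $\Phi$. Given $\Phi v_1,\dots,\Phi v_{i-1}$, the vector $\Phi v_i$ is a spherical Gaussian in $\mathbb R^{d'}$ with standard deviation at least $C_1r/(3\sqrt d)$ per coordinate. The unit ball of $\mathbb R^{d'}$ has volume at most $(2\pi e/d')^{d'/2}$. Bounding the density by its maximum, the conditional probability that $\|\Phi v_i\|\le r$ is at most
$$\Big(\frac{3\sqrt{ed/d'}}{C_1}\Big)^{d'}\le\Big(\frac9{C_1}\Big)^{d'}\le2^{-5d}.$$

Now fix $\omega$ and take a union bound. The probability that some $\mathcal C(y_0)$ with $y_0\in\mathcal Y$ contains a spread sequence of $q$ flat models is at most
$$2\cdot2^{qd+1}\cdot2^{(d+1)q}\cdot2^{-5dq}\le2^{2-2dq}\le\theta.$$
If $\mathcal C(y)$ contains no such sequence, greedy selection gives a subspace $U$ of dimension less than $q$ that is within $C_1r$ of every flat model in $\mathcal C(y)$. Otherwise set $U=\{0\}$.

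**The new group misses this subspace.** The subspace $U$ is determined by $(\omega,\Phi,y)$. The procedure is online, so $U$ is independent of $\xi_J$. Hence $\mathbb E\|\Pi_U\xi_J\|\le\sqrt{q/d}$.

Outside an event of probability at most $4\theta+40\sqrt\theta$, the model $w$ is flat and within $C_1r$ of $U$. In that case $\langle w,\xi_J\rangle\le2\|\Pi_U\xi_J\|+C_1r$. Therefore
$$\frac15-2B\theta\le\mathbb E\psi(w)\le2\sqrt{\frac{qK}d}+C_1\theta^{1/4}+B(4\theta+40\sqrt\theta).$$
The first term on the right is at most $1/10$, by the choice of $K$. The inequality is thus false for small $\theta$. ∎

## 7 Discussion

Exact unlearning need not replace the whole model. For smooth losses it can proceed by sparse or low-rank patches, and in high dimension no other format does much better. Some questions remain.

1. **Logarithmic factors.** The sparsity bound is tight up to constants, but the rank and bit bounds are not. We do not know whether Lemma 1 needs its logarithm.
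2. **Large replicas in low dimension.** Theorem 3 weakens when the replica can store many models and $d\ll(\rho n)^2$. We do not know whether such memory shortens the optimal patches.
3. **Adaptive requests.** Our upper bounds assume a fixed stream. Requests chosen after seeing the model could steer $\bar x$ towards the boundaries of the grid cells.

## References

- [APS+17] M. Aizenman, R. Peled, J. Schenker, M. Shamis, S. Sodin. Matrix regularizing effects of Gaussian perturbations. *Commun. Contemp. Math.*, 2017.
- [BCC+21] L. Bourtoule et al. Machine unlearning. *IEEE S&P*, 2021.
- [BDDW08] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.
- [CGR+25] Y. Cherapanamjeri et al. The space complexity of learning-unlearning algorithms. *COLT*, 2025.
- [CP11] E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 2011.
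- [DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.
- [FLZ+24] C. Fan et al. SalUn: Empowering machine unlearning via gradient-based weight saliency in both image classification and generation. *ICLR*, 2024.
- [GGVZ19] A. Ginart, M. Guan, G. Valiant, J. Zou. Making AI forget you: Data deletion in machine learning. *NeurIPS*, 2019.
- [HRS16] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.
- [HSW+22] E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.
- [KY23] S. Kumabe, Y. Yoshida. Lipschitz continuous algorithms for graph problems. *FOCS*, 2023.
- [MSSV22] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.
- [RKL26] M. Regehr, G. Kamath, A. Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527.
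- [RSS26] L. Radić, V. Singhal, A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519.
- [UA23] E. Ullah, R. Arora. From adaptive query release to machine unlearning. *ICML*, 2023.
- [UMR+21] E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora. Machine unlearning via algorithmic stability. *COLT*, 2021. arXiv:2102.13179.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- [VLNS25] M. Van Waerebeke, M. Lorenzi, G. Neglia, K. Scaman. When to forget? Complexity trade-offs in machine unlearning. arXiv:2502.17323.
- [VY21] N. Varma, Y. Yoshida. Average sensitivity of graph algorithms. *SODA*, 2021.

## A Proofs for Section 5

We use the standard bound for averaged projected SGD on a set of diameter at most $2$. With step size $\eta$ and unbiased subgradients of second moment at most $V^2$, the excess risk after $T$ steps is at most $2/(\eta T)+\eta V^2/2$.

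### A.1 Proof of Proposition 1

The bound above gives $\bar x$ excess risk at most $2.5/\sqrt T$. Given $\bar x$, the error $w-\bar x$ is either uniform on a centred cube of side $\tau$ or distributed as $\mathcal N(0,\tau^2I)$. In both cases it has mean zero and second moment at most $d\tau^2$. By smoothness it adds at most $\beta d\tau^2/2$ to the risk. In the grid version its norm is at most $\tau\sqrt d/2$, and Lipschitzness gives the second bound. ∎

### A.2 Proof of Proposition 2

Run $T=\lceil m^2\rceil$ steps of projected full-batch subgradient descent, adding $\mathcal N(0,\sigma^2I)$ noise to each gradient with $\sigma=2\sqrt T/m$. With the best step size, the average iterate has excess risk at most
$$2\sqrt{(1+d\sigma^2)/T}\le2\sqrt{1+4d}/m.$$
One edit changes the gradient at any point by at most $4/n$. By the chain rule, the KL divergence between the two trajectories is at most $8T/(n^2\sigma^2)=2\rho^2$. Pinsker's inequality bounds the TV distance by $\rho$. ∎

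### A.3 Proof of Lemma 1

Rescale so that $\tau=1$.

**Step 1: reduction to multiples of the identity.** The standard Gaussian law is invariant under left and right multiplication by orthogonal matrices. We may therefore assume that $X'-X=\operatorname{diag}(s_1,\dots,s_p)$ with $s_1\ge\dots\ge s_p\ge s_{p+1}=0$. Write
$$X'-X=\sum_{\ell=1}^p(s_\ell-s_{\ell+1})I_\ell,$$
where $I_\ell$ is the identity on the leading $\ell\times\ell$ block and zero elsewhere.

We show below that the mean can be moved by $\epsilon I_\ell$ with expected rank $\lesssim\epsilon\sqrt\ell\log(2\ell)$. Performing the $p$ moves in turn then proves the lemma, because rank is subadditive and
$$\sum_\ell(s_\ell-s_{\ell+1})\sqrt\ell\le\sum_\ell\frac{s_\ell}{\sqrt\ell}\le\|X-X'\|_F\sqrt{1+\ln p}.$$

To make one move, subtract the current mean and let $H$ be the symmetric part of the leading block. It has density proportional to $e^{-\operatorname{tr}H^2/2}$. It is independent of the antisymmetric part and of the entries outside the block, which we leave unchanged. It remains to turn $H$ into a matrix $H'$ with the law of $H+\epsilon I$.

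**Step 2: coupling the trace.** Write $H=O\operatorname{diag}(\lambda)O^\top$ with $\lambda_1<\dots<\lambda_\ell$, choosing the signs of the eigenvectors at random. Let $a=\operatorname{tr}H/\ell$ and $\lambda^\circ=\lambda-a\mathbf1$. Then $O$ is Haar distributed, $a\sim\mathcal N(0,1/\ell)$, and $O,a,\lambda^\circ$ are independent.

Couple $a$ with $a'\sim\mathcal N(\epsilon,1/\ell)$ by reflection. That is, keep $a'=a$ with probability equal to the ratio of the new density to the old one at $a$, capped at $1$, and otherwise set $a'=\epsilon-a$. This is a maximal coupling. Reflection occurs only if $a<\epsilon/2$, so $t=a'-a$ satisfies
$$t\ge0,\qquad\mathbb P(t>0)\le\epsilon\sqrt\ell,\qquad\mathbb Et=\epsilon.$$
The pair $(a,a')$ is independent of $(O,\lambda^\circ)$.

**Step 3: shifting the spectrum.** We construct a symmetric matrix $R$, depending only on $(\lambda,t)$, such that $\operatorname{diag}(\lambda)+R$ has spectrum $\lambda+t\mathbf1$. If $t=0$, take $R=0$.

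Otherwise let $q$ be the largest number of eigenvalues in a closed interval of length $t$. Then $\lambda_i<\lambda_i+t<\lambda_{i+q}$ whenever $i+q\le\ell$. Within each residue class of indices modulo $q$, the old values $\mu_i$ and the new values $\nu_i=\mu_i+t$ therefore interlace:
$$\mu_1<\nu_1<\mu_2<\nu_2<\cdots.$$
The classical converse to interlacing now applies. Define a vector $v$ by
$$v_i^2=\frac{\prod_j(\nu_j-\mu_i)}{\prod_{j\ne i}(\mu_j-\mu_i)}>0.$$
The characteristic polynomial of $\operatorname{diag}(\mu)+vv^\top$ is
$$\prod_j(x-\mu_j)-\sum_iv_i^2\prod_{j\ne i}(x-\mu_j).$$
It is monic and agrees with $\prod_j(x-\nu_j)$ at every $\mu_i$, so the two polynomials are equal. Adding one such rank-one term per class gives $R$, with rank at most $q$.

Set $H'=O(\operatorname{diag}(\lambda)+R)O^\top$. Since $O$ is Haar and independent of $(\lambda,t)$, the law of $H'$ is invariant under orthogonal conjugation. Its spectrum $\lambda^\circ+a'\mathbf1$ has the law of the spectrum of $H+\epsilon I$. Hence $H'$ has the law of $H+\epsilon I$.

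**Step 4: the expected rank.** Let $Q$ be the largest number of eigenvalues in a closed interval of length $1/\sqrt\ell$. It is a function of $\lambda^\circ$, so it is independent of $t$. Since $q\le(1+t\sqrt\ell)Q$,
$$\mathbb E\operatorname{rank}(H-H')\le\big(\mathbb P(t>0)+\sqrt\ell\,\mathbb Et\big)\,\mathbb EQ\le2\epsilon\sqrt\ell\,\mathbb EQ.$$

We bound $\mathbb EQ$ by the Minami-type estimate of [APS+17] for the Gaussian orthogonal ensemble. In our normalization it states that, for an absolute constant $C$, every interval $E$ and every $j\ge1$,
$$\mathbb P(H\text{ has at least }j\text{ eigenvalues in }E)\le\frac{(C|E|\sqrt\ell)^j}{j!}.$$
Since $\mathbb E\|H\|_F^2\le\ell^2$, the event $\|H\|_F>\ell^{3/2}$ has probability at most $1/\ell$. It contributes at most $1$ to $\mathbb EQ$. Off this event, a union bound over $O(\ell^2)$ overlapping intervals of length $2/\sqrt\ell$ shows that $Q\ge j$ has probability $O(\ell^2(2C)^j/j!)$. Thus $\mathbb EQ\lesssim\log(2\ell)$, as required. ∎

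### A.4 Proof of Proposition 3

After step 1 of Algorithm 2, the slots are independent and uniform on the new dataset $S'$. Each slot changes with probability $1/\max\{|S|,|S'|\}\le2/n$, which bounds the probability of a rerun.

In the grid version, $u$ is uniform and independent of the old and new slots. The rest of the state is a function of the slots and $u$. In the Gaussian version, conditionally on the old and new slots, $w\sim\mathcal N(\bar x,\tau^2I)$ and hence $w'\sim\mathcal N(\bar x',\tau^2I)$. Both versions are therefore exact. By induction, every edit starts from a state with the law of fresh training, so it suffices to bound the cost of one edit.

If $\sqrt T\ge\beta$, the step size is at most $1/\beta$. A projected gradient step on a convex $\beta$-smooth function is then nonexpansive [HRS16]. So an unchanged slot does not increase the distance between the two runs, and a changed slot increases it by at most $2/\sqrt T$. Therefore
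$$\mathbb E\|\bar x-\bar x'\|\le\frac2{\sqrt T}\cdot\frac{2T}n=\frac{4\sqrt T}n.$$
Averaging over $u$ gives $\mathbb E_u|b_i-b_i'|=|\bar x_i-\bar x_i'|/\tau$. Summing over $i$ and using $\|\cdot\|_1\le\sqrt d\,\|\cdot\|$ gives the first bound. Lemma 1 gives the second. ∎

## B Proof of Lemma 2

Let $\tilde S$ be $S$ or $S^-$, and let $s$ be the sum of the directions $\xi_j$ of its groups. Let $w=\mathcal A(\tilde S)$, and let $\hat w$ be its projection onto the ball of radius $2$.

We have $g\|s\|\le gK\le n/4$ and $h(x)\ge(x-1)_+$. Hence $g\langle s,w-\hat w\rangle\le\frac n4h((\|w\|-1)_+)$, and
$$|\tilde S|\,\hat F_{\tilde S}(w)=n\varphi(w)-g\langle s,w\rangle\ge\frac n2\varphi(w)-g\langle s,\hat w\rangle.$$

Let $P$ be the orthogonal projection onto $\ker\Phi$. At the comparator $Ps/\|Ps\|$, taken to be $0$ if $Ps=0$, the function $|\tilde S|\hat F_{\tilde S}$ equals $-g\|Ps\|$. The assumed excess risk is at most $g\sqrt K/(20n)$, and $|\tilde S|\le2n$. Therefore
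$$\frac n{2g}\,\mathbb E\varphi(w)+\mathbb E\|Ps\|\le\mathbb E\langle s,\hat w\rangle+\frac{\sqrt K}{10}.\tag{2}$$

**Part (b).** Since $\mathbb E\langle s,\hat w\rangle\le2\,\mathbb E\|s\|\le2\sqrt K$, inequality (2) gives $\mathbb E\varphi(w)\le5\theta\sqrt K/m$. Also $h(x)\ge\frac12\min\{\beta x^2,x\}$. Markov's inequality yields
$$\mathbb P(\|w\|>2)\le\frac{20\theta\sqrt K}m\le20\theta\tag{3}$$
and
$$\mathbb P(\|\Phi w\|>r)\le\max\Big\{\frac{20\sqrt\theta\,K^{3/2}}{\beta m},\ \frac{20\theta^{3/4}K}m\Big\}.$$
The last expression is at most $20\sqrt\theta$ when $K\le(\beta m)^{2/3}$. This proves (b). Note that (3) does not use that condition.

**Part (a).** Given $J$, the model $\mathcal A(S^-)$ is independent of the symmetric vector $\xi_J$. Since clipping is an odd function, $\mathbb E\psi(\mathcal A(S^-))=0$.

Now take $\tilde S=S$ and condition on $\Phi$. The vector $Ps$ is a Rademacher sum with
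$$\mathbb E\|Ps\|^2=\frac{K\operatorname{tr}P}d\ge\frac K2,\qquad\mathbb E\|Ps\|^4\le3\big(\mathbb E\|Ps\|^2\big)^2.$$
Hölder's inequality gives $\mathbb E\|Ps\|\ge\sqrt{K/6}\ge0.4\sqrt K$.

Let $Z=\sqrt K\langle\hat w,\xi_J\rangle$. The index $J$ is independent of $(S,w)$, so (2) gives
$$\mathbb EZ=\frac{\mathbb E\langle s,\hat w\rangle}{\sqrt K}\ge0.3.$$
Let $\Xi$ be the matrix with columns $\xi_j$. Since $K\le d$, its operator norm satisfies $\mathbb E\|\Xi\|^2\lesssim1$ [Ver18, Theorem 4.4.5]. So, for an absolute constant $C_0\ge1$,
$$\mathbb EZ^2=\mathbb E\sum_j\langle\hat w,\xi_j\rangle^2\le4\,\mathbb E\|\Xi\|^2\le C_0.$$

Take $B=20C_0$. Clipping changes $Z$ by at most $Z^2/B$, so $\mathbb E\psi(\hat w)\ge1/4$. By (3), $\mathbb E\psi(w)\ge1/4-40B\theta$, which is at least $1/5$ for small $\theta$. ∎
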